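# Multiple Packing: Converse Bounds for Expurgation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set in $\mathbb R^n$ is an $(N,L-1)$-multiple packing if no ball of radius $\sqrt{nN}$ contains $L$ of its points. For fixed $L$ and $n\to\infty$, the best known rate $R_{\rm ex}$ comes from sampling a random code and deleting a point from each bad list. We ask how much can be gained by sampling exponentially more points and deleting optimally. We prove that, with high probability, every multiple packing inside a random code of rate $\Lambda\ge R_{\rm ex}$ has rate at most $R_{\rm ex}+(\Lambda-R_{\rm ex})/(L+1)+o(1)$. For $\Lambda$ in an explicit interval above $R_{\rm ex}$, the optimal rate is exactly $R_{\rm ex}$, under both the standard and the average-radius notions. As an application, we determine up to a factor $1+1/L$ the worst-case rate loss in passing from a packing of large constant multiplicity to a subset of multiplicity $L-1$. This loss is asymptotic to $(\ln L)/(2L)$. For $L=2$, we obtain packings of bounded multiplicity that cannot be split into fewer than $1.65^n$ sphere packings when $n$ is large.

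## I. Introduction

Let $N>0$ and $L\in\mathbb Z_{\ge2}$. Call a list of $L$ points of $\mathbb R^n$ *bad* if it lies in a ball of radius $\sqrt{nN}$. A set without bad lists is an *$(N,L-1)$-multiple packing*, or equivalently a list-decodable code for adversarial noise of power $N$. The case $L=2$ is sphere packing. The *rate* is $1/n$ times the logarithm of the number of points per unit volume, and $C_{L-1}(N)$ denotes the largest rate as $n\to\infty$.

Put
$$C_{\rm LD}=\frac12\ln\frac1{2\pi eN},\qquad R_{\rm EB}=\frac12\ln\frac{L-1}{2\pi eNL},\qquad R_{\rm ex}=R_{\rm EB}-\frac{\ln L}{2(L-1)}.$$
It is known that $R_{\rm ex}\le C_{L-1}(N)\le R_{\rm EB}$, and both bounds tend to $C_{\rm LD}$ as $L\to\infty$. The lower bound was stated by Blinovsky [Bli05]. Zhang and Vatedka [ZV22a] proved it by drawing uniform points from a large cube, expurgating, and tiling space with the result. Their packing has the stronger *average-radius* property: in every $L$-list, the mean squared distance to the centroid exceeds $nN$.

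That construction stops sampling when bad lists become as numerous as points. Beyond this rate, deleting an arbitrary point from each bad list no longer works, but a carefully chosen subset might do much better. This suggests our question.

> *What is the largest multiple packing contained in a random code of a given rate?*

As the rate of the random code grows, the answer approaches $C_{L-1}(N)$ itself (Remark 12). There is also a worst-case version of the question.

> *Given an arbitrary code with a large constant list size, how much rate must be discarded to bring the list size down to $L-1$?*

We show that the bound of [ZV22a], including its $\ln L$ term, nearly answers both questions, and answers the first exactly on an interval of rates. Our converses hold for the standard notion of multiple packing. They concern subcodes, and they do not improve the upper bound on $C_{L-1}(N)$.

## II. Related works

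The Elias–Bassalygo-type bound $R_{\rm EB}$ goes back to Blachman and Few [BF63]; a full proof is in [ZV22b]. The exact exponent of the probability that a random list violates the average-radius condition is computed in [ZV22a]. This identifies the threshold of the usual deletion argument, but it does not bound the best subcode.

For $L=2$, packings inside Poisson processes were studied by Shlosman and Tsfasman [ST01]. Campos, Jenssen, Michelen and Sahasrabudhe [CJMS23] gained a factor of order $n\ln n$ over Minkowski's bound by choosing a subset of a very dense Poisson sample. Jenssen, Joos and Perkins [JJP19] bounded the entropy of sphere packings from below near the Minkowski density. Theorem 2 below bounds it from above at exponentially larger densities.

Splitting a multiple packing into packings was studied by Pach [Pac80]; see also [PW16] for planar families. In high dimensions, the only earlier lower bound we know for the exponent of the number of parts is $C_{\rm LD}-C_{L-1}(N)$, obtained by comparing densities. With $R_{\rm EB}$, this gives $\frac12\ln\frac L{L-1}\sim\frac1{2L}$. For $L=2$, the optimal Cohn–Elkies exponent announced by OpenAI in 2026 gives $\frac12\ln\frac{2\pi}e\approx0.419$ (see [VGT26], and [BCE26] for a recent refinement). We obtain $(1+o(1))\frac{\ln L}{2L}$ and $0.5025$, respectively.

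## III. Our results

Throughout, $N$ and $L$ are fixed and $\mathcal A=[-n^2,n^2]^n$. The rate of a finite set $\mathcal C\subset\mathcal A$ is $\frac1n\ln(|\mathcal C|/|\mathcal A|)$. A *random code of rate $\Lambda$* consists of $\lceil e^{n\Lambda}|\mathcal A|\rceil$ independent uniform points of $\mathcal A$.

For $c\ge0$, define
$$U(c)=R_{\rm EB}-\frac1{2(L-1)}\ln\bigl(1+(L-1)e^{-2c}\bigr).$$
This function increases from $U(0)=R_{\rm ex}$ to $U(\infty)=R_{\rm EB}$. The AM–GM inequality gives $1+(L-1)e^{-2c}\ge Le^{-2c(L-1)/L}$, so
$$U(c)\le R_{\rm ex}+c/L.\tag{1}$$
Also put $c_2=\frac12\ln\frac e2$, and $c_L=\frac1{9(L-1)^2}$ for $L\ge3$.

**Theorem 1 (Optimal expurgation).** *Fix $\Lambda\ge R_{\rm ex}$. Let $E_n$ be the largest rate of an $(N,L-1)$-multiple packing contained in a random code of rate $\Lambda$. Let $\overline E_n$ be its average-radius counterpart.*

1. *Let $R^*(\Lambda)$ be the unique solution of $R=U(\Lambda-R)$ in $[R_{\rm ex},\Lambda]$. For every $\delta>0$, with probability tending to one,*
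$$R_{\rm ex}-\delta\le\overline E_n\le E_n\le R^*(\Lambda)+\delta\le R_{\rm ex}+\frac{\Lambda-R_{\rm ex}}{L+1}+\delta.$$
2. *If $\Lambda\le R_{\rm ex}+c_L$, then $E_n$ and $\overline E_n$ both converge in probability to $R_{\rm ex}$.*

By part 1, closing a fraction $\theta$ of the gap between $R_{\rm ex}$ and $R_{\rm EB}$ requires oversampling by a factor of at least $L^{\theta n/2-o(n)}$. For $L=2$, part 2 says that Minkowski's exponent cannot be beaten inside a sample that is $(e/2)^{n/2}$ times denser than Minkowski's bound.

The upper bounds follow from an estimate on the volume of the set of all multiple packings.

**Theorem 2 (Entropy of multiple packings).** *Fix $R\in\mathbb R$ and $c>0$. Suppose that either (a) $R>U(c)$, or (b) $R>R_{\rm ex}$ and $c<c_L$. Then, for all large $n$, a random code of rate $R$ and size $M$ is an $(N,L-1)$-multiple packing with probability at most $e^{-cnM}$.*

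For the worst-case question, write
$$\varepsilon_L=C_{\rm LD}-R_{\rm ex}=\frac12\ln\frac L{L-1}+\frac{\ln L}{2(L-1)}.$$
Let $\gamma_L=C_{\rm LD}-R^*(C_{\rm LD})$. This is the positive solution of
$$\gamma=\frac12\ln\frac L{L-1}+\frac1{2(L-1)}\ln\bigl(1+(L-1)e^{-2\gamma}\bigr).$$

**Theorem 3 (Reducing the list size).**

1. *Every $(N,k)$-multiple packing in $\mathbb R^n$ can be partitioned into at most $k\,e^{n\varepsilon_L+o(n)}$ sets, each an $(N,L-1)$-multiple packing. The $o(n)$ term depends only on $L$ and $n$.*
2. *For every $\delta>0$ there is a constant $k$ with the following property. For all large $n$, there is a nonempty finite $(N,k)$-multiple packing $\mathcal C\subset\mathbb R^n$ in which every $(N,L-1)$-multiple packing has at most $e^{-n(\gamma_L-\delta)}|\mathcal C|$ points.*
3. *For every $L\ge2$, we have $\varepsilon_{L+2}\le\frac L{L+1}\varepsilon_L\le\gamma_L\le\varepsilon_L$.*

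In particular, $e^{\gamma_2}=\sqrt{1+\sqrt3}>1.65$. The table compares the bounds on the worst-case rate loss.

| $L$ | 2 | 3 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| Lower bound from $R_{\rm EB}$ | 0.3466 | 0.2027 | 0.1116 | 0.0527 | 0.0050 |
| Lower bound $\gamma_L$ | 0.5025 | 0.3702 | 0.2632 | 0.1645 | 0.0280 |
| Upper bound $\varepsilon_L$ | 0.6931 | 0.4774 | 0.3128 | 0.1806 | 0.0283 |

## IV. List size for small rate loss

Let $\chi_n(k,L)$ be the least number of $(N,L-1)$-multiple packings that suffices to partition every $(N,k)$-multiple packing in $\mathbb R^n$. Set
$$\chi_L=\lim_{k\to\infty}\limsup_{n\to\infty}\frac1n\ln\chi_n(k,L).$$
Theorem 3 gives $\varepsilon_{L+2}\le\chi_L\le\varepsilon_L$. So the list size attainable with a given rate loss is determined up to an additive error of two.

**Corollary 4.** *For $\varepsilon>0$, let $L(\varepsilon)$ be the least $L\ge2$ with $\chi_L\le\varepsilon$. Let $L_0(\varepsilon)$ be the least $L\ge2$ with $\varepsilon_L\le\varepsilon$. Then $L_0(\varepsilon)-2\le L(\varepsilon)\le L_0(\varepsilon)$. In particular, $L(\varepsilon)\sim\frac1{2\varepsilon}\ln\frac1\varepsilon$ as $\varepsilon\to0$.*

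## V. Our techniques

Suppose that packings are more plentiful than Theorem 2 allows. Choose one uniformly and reveal a small fraction of its points. The next block of points is then nearly independent, with a common density of high entropy. Conditioning of this kind is used for lower tails by Kozma and Samotij [KS23], and it plays the role of hypergraph containers [BMS15, SaT15]. It remains to show that every density of high entropy supports many well-spread bad lists.

For part (a), we add Gaussian noise to one sample and draw $L$ points from the posterior. Given these points, the noisy observation has a log-concave law, whatever the original density was. The reverse logarithmic Sobolev inequality [AKSW12] then shows that the points locate the observation accurately. This is the source of the $\ln L$ term in the converse.

For part (b), we count regular simplices one vertex at a time. The recursion and its eigenvalue bounds come from work on simplex-avoiding sets [BNOV09, COSV22]. The counting step follows the argument for cliques in locally dense graphs [KNRS10].

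## VI. Organization of the paper

Sections VII–IX contain notation, quoted results and definitions. Section X proves Theorems 2 and 1, and Section XI proves Theorem 3. Open questions are listed in Section XII.

## VII. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B^n(y,r)$ for a closed ball, and $|\cdot|$ for cardinality or volume. The density of $\mathcal N(0,sI_n)$ is $\phi_s$. Differential entropy and relative entropy are $h(\cdot)$ and $D(\cdot\|\cdot)$, both in nats, and $\ln^+=\max(\ln,0)$. A density and its measure share a symbol. Implied constants may depend on fixed parameters, but never on the density under consideration.

## VIII. Preliminaries

**Theorem 5 (Reverse logarithmic Sobolev inequality [AKSW12, Corollary 2]).** *Let $y\in\mathbb R^n$ have density proportional to $e^{-V}$, where $V$ is $C^2$ and $aI\preceq\nabla^2V\preceq bI$ for some $0<a\le b$. Then*
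$$h(y)\le\frac n2\ln(2\pi e)-\frac12\mathbb E\ln\det\nabla^2V(y).$$

**Theorem 6 ([BNOV09]; [COSV22, §4, Eq. (16)]).** *The Fourier transform of the uniform probability measure on a sphere centered at $0\in\mathbb R^n$ is everywhere at least $-(2/e+o(1))^{n/2}$. For a fixed integer $k\ge2$, consider the operator on $L^2(\mathcal S^{n-1})$ that averages over the points at inner product $1/k$. All its eigenvalues are at least $-(1-\frac1{9k^2}+o(1))^n$.*

We also use four classical facts.

- **Marton's inequality [Mar96].** A law $\mu$ on $m$-tuples can be coupled with $\nu^{\otimes m}$ so that the expected number of differing entries is at most $\sqrt{mD(\mu\|\nu^{\otimes m})/2}$.
- **Jung's theorem.** Any $L$ points with pairwise distances at most $d$ lie in a ball of squared radius $\frac{L-1}{2L}d^2$.
- **Rogers' covering bound [Rog63].** For $r>1$ and $n\ge9$, a ball of radius $r$ in $\mathbb R^n$ can be covered by $O(n^{5/2}r^n)$ unit balls.
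- **The local lemma [EL75].** An $L$-uniform hypergraph of maximum degree $d$ has a $q$-coloring without monochromatic edges if $q^{L-1}\ge4Ld$. By compactness, this includes infinite hypergraphs.

## IX. Basic definitions and facts

The following is the achievability result of [ZV22a]. We include a short proof of the form we need.

**Lemma 7.** *Let $R<R_{\rm ex}$. With probability tending to one, a random code of rate $R$ has a subset containing at least half its points that is an $(N,L-1)$-average-radius multiple packing.*

*Proof.* Let $\bar x$ be the centroid of $x_1,\dots,x_L$. As a quadratic form in the differences $x_i-x_1$, the sum $\sum_i\|x_i-\bar x\|^2$ has matrix $I_{L-1}-J/L$, where $J$ is the all-one matrix. The determinant is $1/L$. For fixed $x_1$, the set where the sum is at most $nNL$ therefore has volume
$$L^{n/2}\bigl|\mathcal B^{n(L-1)}(0,\sqrt{nNL})\bigr|\le L^{n/2}\Bigl(\frac{2\pi eNL}{L-1}\Bigr)^{n(L-1)/2}=e^{-n(L-1)R_{\rm ex}}.$$
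A random code of rate $R$ and size $M$ thus has $o(M)$ violating lists in expectation. Apply Markov's inequality and delete one point from each. ∎

The next definition makes precise what it means for bad lists to be numerous and well spread.

**Definition 8.** A probability density $\nu$ on $\mathcal A$ is *$c$-flat* if $\nu\le e^{cn}/|\mathcal A|$.

For a symmetric function $w\ge0$ of $L$ points, let $w_j$ be the function of $j$ points obtained by integrating the other $L-j$ against $\nu$. We call $w$ a *$(\beta,m)$-witness* for $\nu$ if it vanishes outside the bad lists and
$$\int w\,d\nu^{\otimes L}\ge\beta,\qquad w_j\le m^{j-1}\quad\nu^{\otimes j}\text{-a.e. for }1\le j\le L.$$

## X. Upper bounds for subcodes of random codes

Theorem 2 follows from three lemmas.

**Lemma 9.** *Fix $R'<R$, $0<c<c'$ and $\beta>0$. Suppose that, for all large $n$, every $c'$-flat density has a $(\beta,e^{nR'}|\mathcal A|)$-witness. Then the conclusion of Theorem 2 holds for $R$ and $c$.*

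**Lemma 10.** *If $c>0$ and $R>U(c)$, there is $\beta>0$ such that, for all large $n$, every $c$-flat density has a $(\beta,e^{nR}|\mathcal A|)$-witness.*

**Lemma 11.** *If $0<c<c_L$ and $R>R_{\rm ex}$, then, for all large $n$, every $c$-flat density has a $(1/4,e^{nR}|\mathcal A|)$-witness.*

### A. Conditioning and proof of Lemma 9

Suppose that, for some large $n$, the packing probability $p$ exceeds $e^{-cnM}$. Let $(x_1,\dots,x_M)$ be uniform on the packings in $\mathcal A^M$. For $0\le k<M$, put
$$D_k=\ln|\mathcal A|-h(x_{k+1}\mid x_1,\dots,x_k).$$
These numbers are nonnegative, and they are nondecreasing by exchangeability. Their sum is $\ln(1/p)\le cnM$.

Let $m=\lfloor M/n^3\rfloor$, so that $m\ge e^{nR'}|\mathcal A|$. Monotonicity gives $D_{n^2m}\le cn/(1-1/n)$. Hence some $k\in\{0,m,\dots,(n^2-1)m\}$ satisfies $D_{k+m}-D_k\le2c/n$.

Given $x_1,\dots,x_k$, let $\mu$ be the law of the next $m$ points and let $\nu$ be their common marginal. Let $u$ be the uniform law on $\mathcal A$. The chain rule gives
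$$\mathbb E\,D(\nu\|u)=D_k\le cn+O(1),\qquad \mathbb E\,D(\mu\|\nu^{\otimes m})=\sum_{i=0}^{m-1}(D_{k+i}-D_k)\le\frac{2cm}n.$$
We can therefore fix $x_1,\dots,x_k$ so that $\mu$ is supported on packings and
$$D(\nu\|u)+\frac{n^{3/2}}mD(\mu\|\nu^{\otimes m})\le cn+O(\sqrt n).$$
In particular,
$$D(\nu\|u)\le cn+o(n),\qquad D(\mu\|\nu^{\otimes m})=o(m).\tag{2}$$

Fix $c_1\in(c,c')$ and let $\mathcal G=\{x:\nu(x)\le e^{c_1n}/|\mathcal A|\}$. We have $\int\nu\ln^+(|\mathcal A|\nu)\le D(\nu\|u)+1$. Markov's inequality then gives $\nu(\mathcal G)\ge\theta:=\frac12(1-c/c_1)$ for large $n$. So $\nu(\cdot\mid\mathcal G)$ is $c'$-flat and has a witness. Restricting that witness to $\mathcal G^L$ gives a $(\theta^L\beta,m)$-witness $w$ for $\nu$.

By (2) and Marton's inequality, we can couple $(z_1,\dots,z_m)\sim\nu^{\otimes m}$ with $\mu$ so that the set $S$ of differing indices has $\mathbb E|S|=o(m)$. Since $\mu$ is supported on packings, every bad list among the $z_i$ has an index in $S$.

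Let $W_i=\sum_{T\ni i}w(z_T)$, where $T$ ranges over the $L$-subsets of $\{1,\dots,m\}$. If $|T\cap T'|=j\ge1$, then
$$\mathbb E\,w(z_T)w(z_{T'})=\int w_j^2\,d\nu^{\otimes j}\le m^{j-1}\int w_1\,d\nu\le m^{j-1}.$$
At most $m^{2L-j-1}$ such pairs have $i\in T\cap T'$. Thus $\mathbb EW_i^2\le Lm^{2L-2}$. The Cauchy–Schwarz inequality now yields
$$\theta^L\beta\binom mL\le\mathbb E\sum_Tw(z_T)\le\mathbb E\sum_{i\in S}W_i\le(\mathbb E|S|)^{1/2}\bigl(Lm^{2L-1}\bigr)^{1/2}=o(m^L).$$
This is a contradiction for large $n$. ∎

### B. Posterior sampling and proof of Lemma 10

Put $m=e^{nR}|\mathcal A|$. For $s>0$, define
$$F(j)=(j-1)\Bigl(R+\frac12\ln(2\pi es)\Bigr)+\frac12\ln\bigl(1+(j-1)e^{-2c}\bigr).$$
At $s=NL/(L-1)$ we have $F(L)=(L-1)(R-U(c))>0$. Fix $s<NL/(L-1)$ for which $F(L)$ is still positive. Since $F$ is concave and $F(1)=0$, we have $F(j)>0$ for $2\le j\le L$.

Let $\nu$ be $c$-flat, and let $y$ have density $f=\nu*\phi_s$. Given $y$, draw $x_1,x_2,\dots$ independently from
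$$\nu_y(x)=\nu(x)\phi_s(y-x)/f(y).$$
Each $x_i$ has law $\nu$, and each $y-x_i$ has law $\phi_s$. Let $\Sigma(y)$ be the covariance matrix of $\nu_y$.

**Step 1: the joint density.** With respect to $\nu^{\otimes j}$, the density of $(x_1,\dots,x_j)$ is $q_j=\int e^{-V(y)}\,dy$, where
$$V(y)=\sum_{i=1}^j\frac{\|y-x_i\|^2}{2s}+\frac{jn}2\ln(2\pi s)+(j-1)\ln f(y).$$
Note that $q_1=1$. Differentiating under the integral gives $\nabla^2\ln f=\Sigma/s^2-I/s$. Therefore
$$\nabla^2V=\frac1s\Bigl(I+(j-1)\frac\Sigma s\Bigr).$$
This matrix is at least $I/s$, and it is bounded because $\nu$ has compact support.

Given $x_1,\dots,x_j$, the point $y$ has density $e^{-V}/q_j$, whose entropy is $\ln q_j+\mathbb E[V(y)\mid x_1,\dots,x_j]$. Theorem 5 gives
$$\ln q_j\le\mathbb E\Bigl[\frac n2\ln(2\pi es)-\frac12\ln\det\Bigl(I+(j-1)\frac{\Sigma(y)}s\Bigr)-V(y)\Bigm|x_1,\dots,x_j\Bigr].\tag{3}$$

**Step 2: error terms.** Define
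$$a_i=\frac{\|y-x_i\|^2}{2s}-\frac n2,\qquad b=\ln^+\frac1{|\mathcal A|f(y)},\qquad \xi=b+\mathbb E\bigl[|a_1|\bigm|y\bigr]+\sum_{i=1}^L|a_i|.$$
We claim that $\mathbb E\xi=O(\sqrt n)$. The variance of the chi-squared distribution gives $\mathbb E|a_i|\le\sqrt n$. To bound $b$, use the probability density
$$g(y)=(2n^2+2n)^{-n}\exp\Bigl(-\frac1n\sum_{l=1}^n\max\{|y(l)|-n^2,0\}\Bigr).$$
Since $x_1\in\mathcal A$, we have
$$b\le\ln^+\frac{g(y)}{f(y)}+1+\frac{\|y-x_1\|_1}n.$$
As $\mathbb E[g(y)/f(y)]=1$, it follows that $\mathbb Eb\le2+\sqrt s$. This proves the claim.

**Step 3: the lists are well spread.** Flatness of $\nu$ gives
$$h(\nu_y)=-\mathbb E[\ln\nu(x_1)\mid y]+\frac n2\ln(2\pi es)+\mathbb E[a_1\mid y]+\ln f(y)\ge\frac n2\ln(2\pi es)-cn-\xi.$$
Gaussians maximize entropy for a given covariance, so $\det(\Sigma/s)^{1/n}\ge e^{-2c-2\xi/n}$. By Minkowski's determinant inequality,
$$\frac12\ln\det\Bigl(I+(j-1)\frac\Sigma s\Bigr)\ge\frac n2\ln\bigl(1+(j-1)e^{-2c}\bigr)-\xi.$$
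For $2\le j\le L$, the definition of $\xi$ also gives
$$V(y)\ge\frac{jn}2\ln(2\pi es)-(j-1)\ln|\mathcal A|-(j-1)\xi.$$
Substituting both bounds into (3), we obtain
$$\ln q_j\le(j-1)\ln m-nF(j)+L\,\mathbb E[\xi\mid x_1,\dots,x_j].$$
By Markov's inequality and exchangeability, the following holds with probability $1-o(1)$:
$$q_{|T|}(x_T)\le m^{|T|-1}\quad\text{for every nonempty }T\subset\{1,\dots,L\}.\tag{4}$$

**Step 4: the lists are often bad.** We use Ramsey's theorem, as in the Plotkin-type bound of [ZV22b]. Fix $\eta\in(0,1)$ with $(1+2\eta)s\le NL/(L-1)$, and fix an integer $k>1+2/\eta$. Let $r$ be the Ramsey number of the pair $(L,k)$, and put $v_i=x_i-y$.

With probability $1-o(1)$, we have $\|v_i\|^2\le(1+\eta)sn$ for all $i\le r$. In that event, no $k$ of these vectors have all pairwise inner products below $-\eta sn$, because their sum would have negative squared norm. Hence some $L$ of them have all pairwise inner products at least $-\eta sn$. The corresponding points have pairwise squared distances at most $2(1+2\eta)sn$, so they form a bad list by Jung's theorem. By exchangeability, $(x_1,\dots,x_L)$ is bad with probability at least $(1-o(1))/\binom rL$.

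Let $w=q_L$ on the bad lists that satisfy (4), and let $w=0$ elsewhere. For large $n$, its integral is at least $\beta=1/\bigl(2\binom rL\bigr)$. Moreover, $w_j\le q_j\mathbf 1\{q_j\le m^{j-1}\}\le m^{j-1}$. So $w$ is a witness. ∎

### C. Counting simplices and proof of Lemma 11

Put $m=e^{nR}|\mathcal A|$. Since $R>R_{\rm ex}$, we can fix $s<NL/(L-1)$ with
$$R+\frac12\ln(2\pi es)>-\frac{\ln L}{2(L-1)}.\tag{5}$$
Let $o_1,\dots,o_L$ be a uniformly random orthonormal frame in $\mathbb R^n$.

**Step 1: regular simplices.** Let $g\le2e^{cn}/|\mathcal A|$ be a probability density supported on $[-n^2-n,n^2+n]^n$. We claim that, for large $n$,
$$\mathbb E\int\prod_{i=1}^Lg(y+\sqrt{sn}\,o_i)\,dy\ge\zeta|\mathcal A|^{1-L},\qquad\zeta=2^{-L^2}e^{-2L}.\tag{6}$$

Regard $g$ as a function on the torus $\Omega_0=\mathbb R^n/(2n^2+4n)\mathbb Z^n$, whose volume is at most $e^2|\mathcal A|$. The simplices in (6) have edge length $\sqrt{2sn}$, so none meets two periodic copies of the support. Take $y$ uniform on $\Omega_0$, and put $v_i=y+\sqrt{sn}\,o_i$.

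The point $v_1$ is uniform on $\Omega_0$. For $j\ge1$, given $v_1,\dots,v_j$, the point $v_{j+1}$ is uniform on a sphere $\Omega_j$ of dimension $n-j$ and squared radius $sn(1+1/j)$. The next sphere $\Omega_{j+1}$ consists of the points of $\Omega_j$ whose angle with $v_{j+1}$, seen from the center, has cosine $1/(j+1)$.

For $0\le j\le L-2$, let $T_j$ be the operator on $L^2(\Omega_j)$ that averages over $\Omega_{j+1}$. By Theorem 6, the eigenvalues of all these operators are at least $-\lambda$, where $\lambda=e^{-c_Ln+o(n)}$.

The function $g_0=g|\mathcal A|e^{-cn}/2$ takes values in $[0,1]$. Its mean on $\Omega_0$ is $\alpha\ge e^{-cn-2}/2$. Put $\alpha_j=4^{-j}\alpha$. Since $c<c_L$, we have $\lambda\le\alpha_L$ for large $n$.

Suppose that $g_0$ has mean at least $\alpha_j$ on $\Omega_j$. Let $g_1=g_0\mathbf 1\{T_jg_0<\alpha_{j+1}\}$, and let $b$ be its mean. Then
$$b^2-\lambda b\le\langle g_1,T_jg_1\rangle\le\langle g_1,T_jg_0\rangle\le b\,\alpha_{j+1}.$$
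So $b\le\alpha_j/2$, and $g_0\mathbf 1\{T_jg_0\ge\alpha_{j+1}\}$ has mean at least $\alpha_j/2$. Whenever $T_jg_0(v_{j+1})\ge\alpha_{j+1}$, our supposition holds again on $\Omega_{j+1}$. Induction gives
$$\mathbb E\prod_{i=1}^Lg_0(v_i)\ge\prod_{j=0}^{L-1}\frac{\alpha_j}2=2^{-L^2}\alpha^L.$$
After rescaling, the left side of (6) is at least $2^{-L^2}|\Omega_0|^{1-L}$. This proves (6).

**Step 2: smoothing.** Let $\tau>0$ be a small constant, and let $\psi$ be $\phi_\tau$ conditioned on $\mathcal B^n(0,\sqrt{2\tau n})$. Define
$$\kappa^{(j)}(x_1,\dots,x_j)=\mathbb E\int\prod_{i=1}^j\psi(x_i-y-\sqrt{sn}\,o_i)\,dy.$$
These functions are symmetric and bounded, and $\kappa^{(j)}$ is a Lebesgue marginal of $\kappa^{(L)}$. On their supports, all pairwise distances are within $2\sqrt{2\tau n}$ of $\sqrt{2sn}$. For small $\tau$, Jung's theorem shows that $\kappa^{(L)}$ is supported on bad lists.

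To bound $\kappa^{(j)}$, generate the frame by applying Gram–Schmidt to independent vectors $z_i\sim\phi_s$. Consider the event that $\|z_i-\sqrt{sn}\,o_i\|\le n^{1/4}$ for all $i$. It is independent of the frame, and its probability tends to one. On this event,
$$\psi(x-\sqrt{sn}\,o_i)\le e^{o(n)}\phi_\tau(x-z_i)\quad\text{for all }x.$$
Averaging over the $z_i$ and writing $t=s+\tau$, we get
$$\kappa^{(j)}\le e^{o(n)}\int\prod_{i=1}^j\phi_t(x_i-y)\,dy=e^{o(n)}(2\pi t)^{-(j-1)n/2}j^{-n/2}\exp\Bigl(-\frac1{2tj}\sum_{i<l}\|x_i-x_l\|^2\Bigr).$$
Inserting the pairwise distances on the support gives
$$\kappa^{(j)}\le(2\pi es)^{-(j-1)n/2}j^{-n/2}e^{O(\sqrt\tau)n+o(n)}.\tag{7}$$

Now let $\nu$ be $c$-flat, and put $w^*=2^L\zeta^{-1}|\mathcal A|^{L-1}\kappa^{(L)}$. Applying (6) to $g=\nu(\cdot\mid\mathcal G)*\psi$ shows that
$$\int_{\mathcal G^L}w^*\,d\nu^{\otimes L}\ge1\quad\text{whenever }\nu(\mathcal G)\ge\tfrac12.\tag{8}$$

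**Step 3: marginals of order at least two.** Flatness gives $w_j^*\le2^L\zeta^{-1}|\mathcal A|^{j-1}e^{(L-j)cn}\kappa^{(j)}$. Combine this with (7) and the strict inequality (5). For small $\tau$ and large $n$, we get $w^*_j\le m^{j-1}$ for $2\le j\le L$, provided that
$$H(j):=\frac12\ln j-\frac{j-1}{2(L-1)}\ln L-(L-j)c\ge0.$$
The function $H$ is concave, and $H(L)=0$. For $L\ge3$, we also have $H(2)\ge\frac12\ln2-\frac14\ln3-\frac1{36}>0$. So the proviso holds.

**Step 4: the first marginal.** Call a symmetric function $w$ *admissible* if $0\le w\le w^*$ and $w_1\le1$. Suppose that an admissible $w$ has integral less than $1/4$. Then $\mathcal G=\{w_1\le1/2\}$ has $\nu(\mathcal G)\ge1/2$. Put $\rho=1/(2\|w^*\|_\infty)$, which is at most $1/2$ by (8). The function
$$w+\rho\,(w^*-w)\mathbf 1_{\mathcal G^L}$$
is again admissible. By (8), its integral exceeds that of $w$ by at least $3\rho/4$.

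Starting from $w=0$, finitely many such steps produce an admissible function with integral at least $1/4$. By Steps 2 and 3, it is a witness. ∎

### D. Proofs of Theorems 2 and 1

*Proof of Theorem 2.* Conditions (a) and (b) are strict, so the one that holds also holds for some $R'<R$ and $c'>c$. Apply Lemma 10 or Lemma 11 to $(R',c')$, and then apply Lemma 9. ∎

*Proof of Theorem 1.* The function $R-U(\Lambda-R)$ is continuous and strictly increasing in $R$. It is nonpositive at $R_{\rm ex}$ and nonnegative at $\Lambda$. So $R^*(\Lambda)$ exists, is unique, and is continuous in $\Lambda$. Inequality (1) gives $R^*(\Lambda)-R_{\rm ex}\le(\Lambda-R_{\rm ex})/(L+1)$.

The lower bound on $\overline E_n$ is Lemma 7 applied to an initial segment of the sample. The centroid minimizes the mean squared distance, so average-radius packings are multiple packings and $\overline E_n\le E_n$.

For the upper bounds, let $R>R^*(\Lambda)$ in part 1, and let $R>R_{\rm ex}$ in part 2. We may assume $R\le\Lambda$. Then some $c>\Lambda-R$ satisfies condition (a) or condition (b), respectively. Put $M=\lceil e^{nR}|\mathcal A|\rceil$. By Theorem 2, the expected number of $M$-subsets that are multiple packings is at most
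$$\binom{\lceil e^{n\Lambda}|\mathcal A|\rceil}{M}e^{-cnM}\le\exp\bigl(M[n(\Lambda-R-c)+O(1)]\bigr)\longrightarrow0.$$
Hence $E_n<R$ with probability tending to one. ∎

**Remark 12.** Extending part 2 of Theorem 1 to all $\Lambda$ would prove that $C_{L-1}(N)=R_{\rm ex}$. Indeed, let $R<C_{L-1}(N)$. By scaling and averaging over translates, there is $\eta>0$ such that, for infinitely many $n$, the cube $[-n^2+n,n^2-n]^n$ contains a $((1+\eta)^2N,L-1)$-multiple packing with $L\lceil e^{nR}|\mathcal A|\rceil$ points.

If $\Lambda>C_{\rm LD}+\ln(1/\eta)$, then with high probability each of these points has a sample point within distance $\eta\sqrt{nN}$. Choose one for each. No sample point is chosen more than $L-1$ times, and the chosen points form an $(N,L-1)$-multiple packing. Thus $E_n\ge R$.

## XI. Reducing the list size: proof of Theorem 3

**Part 1.** Scale so that $\sqrt{nN}=1$, and let $\mathcal C$ be an $(N,k)$-multiple packing. Put $r^2=\frac L{L-1}+2n^{-1/4}$. By Rogers' bound, every ball of radius $r$ contains at most $kr^ne^{o(n)}$ points of $\mathcal C$.

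Consider a bad list $x_1,\dots,x_L\in\mathcal B^n(y_0,1)$. Let $v$ be uniform in $\mathcal B^n(0,(L-1)^{-1/2})$. By Chebyshev's inequality, with probability at least $1/2$ for large $n$, we have $|\langle v,x_i-y_0\rangle|\le n^{-1/4}$ for all $i$. In that event, $\mathcal B^n(y_0+v,r)$ contains the list.

Let $d(x)$ be the number of bad lists through $x\in\mathcal C$. Integrating over the centers of balls of radius $r$ gives
$$\frac{d(x)}2\bigl|\mathcal B^n(0,(L-1)^{-1/2})\bigr|\le\int_{\mathcal B^n(x,r)}|\mathcal C\cap\mathcal B^n(y,r)|^{L-1}\,dy.$$
Consequently,
$$d(x)\le k^{L-1}\Bigl(\frac{L^L}{(L-1)^{L-1}}\Bigr)^{n/2}e^{o(n)}=\bigl(ke^{n\varepsilon_L+o(n)}\bigr)^{L-1}.$$
The local lemma now colors $\mathcal C$ with $ke^{n\varepsilon_L+o(n)}$ colors so that no bad list is monochromatic.

**Part 2.** By continuity, choose $\Lambda\in(R_{\rm ex},C_{\rm LD})$ with $\Lambda-R^*(\Lambda)>\gamma_L-\delta/3$. Then choose $k$ with $\Lambda<C_{\rm LD}-\varepsilon_{k+1}$.

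Apply Lemma 7 with $k+1$ in place of $L$. With high probability, a random code of rate $\Lambda$ contains an $(N,k)$-multiple packing $\mathcal C$ with at least half its points. By Theorem 1, with high probability every $(N,L-1)$-multiple packing in the random code has rate at most $R^*(\Lambda)+\delta/3$. Any outcome with both properties proves the claim.

**Part 3.** We have $\gamma_L=C_{\rm LD}-U(\gamma_L)$. By (1) and the monotonicity of $U$,
$$\varepsilon_L-\gamma_L/L\le\gamma_L\le\varepsilon_L.$$
This gives the last two inequalities.

For the first, put $G(x)=x\ln x-(x-1)\ln(x-1)$, so that $\varepsilon_L=G(L)/(2(L-1))$. The inequality $\varepsilon_{L+2}\le\frac L{L+1}\varepsilon_L$ is equivalent to
$$G(L+2)-G(L)\le\frac{G(L)}{L-1}.$$
For $L\ge4$, this follows from $0<G'(x)\le1/(x-1)$ and $G(4)>2$. For $L=2$ the two sides are $0.86\ldots$ and $1.38\ldots$. For $L=3$ they are $0.59\ldots$ and $0.95\ldots$. ∎

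## XII. Open questions

1. Is $\chi_L=\varepsilon_L$? This would follow from extending part 2 of Theorem 1 up to $\Lambda=C_{\rm LD}$. Our exact range has length of order $L^{-2}$, while order $(\ln L)/L$ is needed.
2. Part 1 of Theorem 3 produces packings in the standard sense only. How many parts are needed if each must be an average-radius multiple packing?
3. Theorem 2 limits the entropy of packings that beat $R_{\rm ex}$, but it does not exclude them. Can a structured construction remove the $\ln L$ term under the standard notion?
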